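# WHEN IS THE MAXIMUM OF A DIFFUSION LIKELIHOOD ATTAINED? A SHARP SMOOTHNESS CONDITION IN TWO AND MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A continuous record of a diffusion yields an explicit likelihood for its drift, and one would like to estimate the drift by maximizing this likelihood over a class of functions. Consider, in $\mathbb R^d$,

$$dx_t=g(x_t)\,dt+\sigma\,dw_t, \tag{1.1}$$

where $w$ is a standard Brownian motion, $\sigma$ is a positive number, $x_0$ is fixed, and $g$ is Lipschitz. Up to the factor $\sigma^{-2}$, the log likelihood of a candidate drift $\alpha$ is

$$\Lambda_t(\alpha)=\int_0^t\alpha(x_s)\cdot dx_s-\frac12\int_0^t|\alpha(x_s)|^2\,ds. \tag{1.2}$$

Geman [7], working with $d=1$, singled out the Lipschitz functions as the natural parameter space. Since (1.2) has no maximum there, he turned to Grenander's method of sieves [8]. In one dimension, however, the only obstacle is that the Lipschitz constant is unrestricted. If $A'=\alpha$, the first integral in (1.2) equals

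$$A(x_t)-A(x_0)-\frac{\sigma^2}{2}\int_0^t\alpha'(x_s)\,ds,$$

so $\Lambda_t$ is bounded above on the functions with any given Lipschitz constant. Does fixing the constant rescue the natural estimator in higher dimensions? If not, exactly how much more must be assumed?

This paper answers both questions for (1.1) in every dimension $d\ge2$.

(1) Fixing the constant is not enough. For each $t>0$, the likelihood is almost surely unbounded on the functions with a given Lipschitz constant. With $n$ equally spaced observations of $[0,t]$, the maximum of the discretized log likelihood has order $\log\log n$ when $d=2$, and $\log n$ when $d\ge3$.

(2) Suppose that the derivative of $\alpha$ is also required to have a given concave modulus of continuity $\omega$. Then the likelihood is bounded, and its maximum is attained, if and only if

$$\int_0\frac{\omega(r)}{r\log(1/r)}\,dr<\infty\quad(d=2),\qquad\qquad \int_0\frac{\omega(r)}{r}\,dr<\infty\quad(d\ge3).$$

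(3) Under this condition no sieve is needed. If $g$ belongs to the class and the process is recurrent, maximum likelihood, localized to a bounded region, is strongly consistent.

The first term of (1.2), regarded as a random linear functional of $\alpha$, is called a stochastic current (Flandoli, Gubinelli, Giaquinta and Tortorelli [5]). It is known to be continuous on $C^{1+\epsilon}$ by rough path theory (Lyons [14]), and on suitable Sobolev spaces of any order greater than one (Flandoli, Gubinelli and Russo [6]). These results give sufficiency in (2) for $\omega(r)=r^\epsilon$. For occupation integrals of one-dimensional diffusions, van der Vaart and van Zanten [18] have necessary and sufficient conditions for uniform convergence, obtained through local time. I know of no earlier necessary and sufficient modulus for the current in dimension two or more.

The closest precedent for (1) comes from winding numbers. Building on Werner [19], Schapira and Young [16] showed that the mean total winding of a planar random walk has order $n\log\log n$. By Green's formula, this concerns line integrals of fields with bounded curl. Their theorem, and Young's dyadic filling of random loops [20], anticipate the *upper* bounds in (1). They do not give the lower bounds, because a field with bounded curl need not be Lipschitz.

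The lower bounds are the main work here. They resemble the matching theorem of Ajtai, Komlós and Tusnády [1] (see also [2]), where a Lipschitz function is built by stopping or truncating a sum over scales. In our problem the noise sits on a set of measure zero, and it is the same noise that generates the set. I therefore pass to the dual problem for a flux, as in Beckmann [3], and follow a convex function of the flux and the occupation measure from one scale to the next. This use of a convex function is in the spirit of Burkholder's method [4].

## 2. STATEMENT OF MAIN RESULTS

Throughout, $d\ge2$ and $L>0$ is fixed. Existence and uniqueness in (1.1) are guaranteed by:

**A1.** $|g(x)-g(y)|\le L|x-y|$ for all $x,y\in\mathbb R^d$.

A *modulus* is a concave nondecreasing function $\omega:(0,\infty)\to(0,2]$. It need not tend to zero at the origin. With $\|\cdot\|$ the operator norm, put

$$\mathcal A_\omega=\big\{\alpha\in C^1(\mathbb R^d;\mathbb R^d):\ \|D\alpha\|\le L,\ \ \|D\alpha(x)-D\alpha(y)\|\le L\,\omega(|x-y|)\ \text{ for }x\ne y\big\},$$

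and define

$$I(\omega)=\int_0^{1/2}\frac{\omega(r)\,dr}{r\log(1/r)}\quad(d=2),\qquad\qquad I(\omega)=\int_0^{1/2}\frac{\omega(r)\,dr}{r}\quad(d\ge3).$$

A stochastic integral is defined only up to a null set, so the supremum of (1.2) needs interpretation. The integral $\int_0^t\delta_{x_s}\,dx_s$ exists in a Sobolev space of sufficiently negative order, and is a distribution supported on the path. It defines $\Lambda_t(\alpha)$ for all $C^\infty$ functions at once. By $\sup_{\mathcal A_\omega}\Lambda_t$ I mean the supremum over the $C^\infty$ members of $\mathcal A_\omega$. Countably many members suffice to compute it, so no other version of (1.2) can make it smaller.

**Theorem 1.** *Assume A1 and fix $t>0$. There are constants $0<c<C<\infty$, depending only on $d$, and a finite random variable $R$, such that almost surely, for every modulus $\omega$,*

$$c\,L\sigma^2t\,I(\omega)-R\ \le\ \sup_{\mathcal A_\omega}\Lambda_t\ \le\ C\,L\sigma^2t\,I(\omega)+R. \tag{2.1}$$

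*If $I(\omega)<\infty$, then $\Lambda_t$ extends to a version of (1.2) on $\mathcal A_\omega$ that is continuous for locally uniform convergence, and this version attains its maximum.*

Three cases are worth noting.

1. For $\omega\equiv2$, the class consists of all $C^1$ functions with Lipschitz constant at most $L$. Here $I(\omega)=\infty$, and the likelihood is unbounded.
2. For $\omega(r)=\min(mr,2)$, we obtain a sieve for that class by bounding the second derivative. As $m\to\infty$, the maximum has almost sure order $\log\log m$ when $d=2$, and $\log m$ when $d\ge3$.
3. If $\omega(r)=(\log 1/r)^{-a}$ near zero, the estimator exists for every $a>0$ in the plane, but only for $a>1$ when $d\ge3$.

The divergence can be seen in a finite sample. With $t_i=it/n$, let

$$\Lambda_{t,n}(\alpha)=\sum_{i<n}\alpha(x_{t_i})\cdot(x_{t_{i+1}}-x_{t_i})-\frac t{2n}\sum_{i<n}|\alpha(x_{t_i})|^2 .$$

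**Corollary.** *Assume A1 and fix $t>0$. Let $h(n)=\log\log n$ if $d=2$, and $h(n)=\log n$ if $d\ge3$. There are constants $0<c<C<\infty$, depending only on $d$, such that with probability tending to one*

$$c\,L\sigma^2t\,h(n)\ \le\ \max_{\operatorname{Lip}\alpha\le L}\Lambda_{t,n}(\alpha)\ \le\ C\,L\sigma^2t\,h(n).$$

For consistency we need recurrence, which may be null:

**A2.** From every starting point, $x_t$ almost surely visits every nonempty open set at arbitrarily large times.

As in [7], the drift is estimated on a bounded region. Fix a nonzero $\zeta\in C_c^\infty(\mathbb R^d)$ with $\zeta\ge0$, and put

$$\Lambda^\zeta_t(\alpha)=\int_0^t(\zeta\alpha)(x_s)\cdot dx_s-\frac12\int_0^t(\zeta|\alpha|^2)(x_s)\,ds .$$

Let $\mathcal M_t$ be the set of maximizers over $\mathcal A_\omega$ of the continuous version of $\Lambda_t^\zeta$.

**Theorem 2.** *Assume A2, $I(\omega)<\infty$, and $g\in\mathcal A_\omega$. Then, almost surely, $\mathcal M_t$ is nonempty for all large $t$, and*

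$$\sup_{\alpha\in\mathcal M_t}\ \max_{x\in\operatorname{supp}\zeta}|\alpha(x)-g(x)|\to0\qquad(t\to\infty).$$

## 3. PROOF OF THE THEOREMS

On a finite time interval the law of $x$ is equivalent to that of $x_0+\sigma w$. After a translation and a change of time scale, Theorem 1 and the Corollary therefore reduce to the case of a standard Brownian motion $B$ started at $0$, with $t$ written for $\sigma^2t$. The quadratic term changes by a constant factor, which will not matter.

Unless otherwise indicated, $c$ and $C$ are positive constants depending only on $d$. The letter $R$ denotes a finite random variable that does not depend on $\omega$ or on any scale index. All three may change from line to line.

Put $r_k=2^{-k}$, and let $\eta_k$ be the uniform probability density on the ball $|y|\le r_k$. Define

$$\eta_{j,k}=\eta_j*\cdots*\eta_{k-1}\quad(\eta_{k,k}=\delta_0),\qquad\qquad \rho_k=\eta_k*\eta_{k+1}*\cdots.$$

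Then $\rho_k(y)=r_k^{-d}\rho_0(y/r_k)$ is a radial probability density supported in $|y|\le2r_k$. It is $C^\infty$, since its Fourier transform decays faster than any power. Also $\rho_j=\eta_{j,k}*\rho_k$ for $j\le k$. Let

$$\lambda_k=\begin{cases}k,&d=2,\\1,&d\ge3,\end{cases}\qquad\qquad H_K=\sum_{k=1}^K\frac1{\lambda_k}.$$

For scalar functions $f$, write

$$\Phi(f)=\int_0^tf(B_s)\,dB^1_s,\qquad N_K=\sup\{\Phi(\rho_K*f):\ \operatorname{Lip}f\le1,\ f(0)=0\}.$$

Everything proved for $B^1$ holds for the other coordinates as well. The theorems rest on two lemmas.

**Lemma 1.** *Almost surely, $ctH_K-R\le N_K\le CtH_K+R$ for all $K\ge0$.*

To state the second lemma, define

$$\gamma(y)=y\int_0^1u^{d-1}(\rho_1-\rho_0)(uy)\,du,\qquad \gamma_k(y)=r_k^{1-d}\gamma(y/r_k),\qquad\Gamma_K=\sum_{0\le k<K}\gamma_k.$$

Since $\rho_1-\rho_0$ is radial and has integral zero, the smooth vector field $\gamma_k$ is supported in $|y|\le2r_k$. Moreover $\operatorname{div}\Gamma_K=\rho_K-\rho_0$. Put

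$$U_K(s)=\int\Big|\int_0^s\Gamma_K(B_u-x)\,dB_u^1\Big|\,dx,\qquad V(s)=\int\Big|\int_0^s\rho_0(B_u-x)\,dB_u^1\Big|\,dx.$$

Let $W(r,s)$ be the Wiener sausage, that is, the set of points within distance $r$ of $B[0,s]$. Because $\rho_K*f=\rho_0*f+\Gamma_K*\nabla f$,

$$|\Phi(\rho_K*f)|\le U_K(t)\operatorname{Lip}f+V(t)\sup_{W(2,t)}|f|. \tag{3.1}$$

**Lemma 2.** *For $s\le1$, the $L^2$ norms of $\sup_{u\le s}U_K(u)$ and $\sup_{u\le s}V(u)$ are at most $C(sH_K+\sqrt s)$ and $C\sqrt s$, respectively.*

I will use the following fact about the volume of the sausage (Le Gall [13], Chapter VI). As $r\to0$, the quantity $|W(r,1)|\log(1/r)$ for $d=2$, or $|W(r,1)|\,r^{2-d}$ for $d\ge3$, converges to a positive constant, almost surely and in $L^2$. By scaling, $|W(r,s)|$ has the law of $s^{d/2}|W(r/\sqrt s,1)|$. Consequently

$$\mathsf E|W(r,s)|\le\begin{cases}Cr^d,&r\ge\sqrt s,\\ Cs\,r^{d-2},&r\le2\sqrt s,\ d\ge3,\\ Cs/\log(4\sqrt s/r),&r\le2\sqrt s,\ d=2.\end{cases} \tag{3.2}$$

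The lemmas are proved after the theorems have been deduced from them.

**Proof of Theorem 1.** Write $\omega_k=\omega(r_k)$. Concavity gives $\omega(2r)\le2\omega(r)$. Hence $I(\omega)$ is comparable to $\sum_{k\ge1}\omega_k/\lambda_k$, with absolute constants.

*Upper bound and existence.* Suppose that $I(\omega)<\infty$, so that $\omega_k\to0$. Set $k_0=0$ and $b_j=\omega_{k_j}$, where $k_{j+1}$ is the first $k$ with $\omega_k\le b_j/2$. Then $\sum b_j\le4$. If $k_j<k\le k_{j+1}$, then $b_j\le2\omega_{k-1}\le4\omega_k$. Interchanging sums gives

$$\sum_jb_jH_{k_{j+1}}=\sum_{k\ge1}\frac1{\lambda_k}\sum_{j:\,k_{j+1}\ge k}b_j\le8\sum_{k\ge1}\frac{\omega_k}{\lambda_k}. \tag{3.3}$$

Let $f$ be a scalar function with $|\nabla f|\le1$ whose gradient has modulus $\omega$. Put $f_j=f-\eta_{k_j,k_{j+1}}*f$. The kernel is symmetric and supported in $|y|\le2r_{k_j}$, so $\operatorname{Lip}f_j\le2b_j$ and $|f_j|\le4b_j$. Consider the series

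$$\Phi(f)=\Phi(\rho_0*f)+\sum_{j\ge0}\Phi(\rho_{k_{j+1}}*f_j). \tag{3.4}$$

Its partial sums are $\Phi(\rho_{k_j}*f)$, and its $j$th term is at most $2b_jN_{k_{j+1}}+4b_j|B_t|$ in absolute value. By Lemma 1 and (3.3), it converges uniformly in $f$.

The sum is therefore continuous for locally uniform convergence. It agrees with the original $\Phi$ on smooth functions, and with the Itô integral almost surely for each fixed $f$. When $f(0)=0$, it is at most $CtI(\omega)+R$.

Apply this to the coordinates of $(\alpha-a)/L$, where $a=\alpha(0)$. Since $|\alpha(B_s)|^2\ge\frac12|a|^2-L^2|B_s|^2$,

$$\Lambda_t(\alpha)\le CLt\,I(\omega)+R+a\cdot B_t-c'|a|^2,$$

where $c'>0$ depends on $t$ and $\sigma$. This proves the upper bound. It also confines the maximization to a set on which $|\alpha(0)|$ is bounded. Such a subset of $\mathcal A_\omega$ is relatively compact by the Arzelà–Ascoli theorem, and $\mathcal A_\omega$ is closed. Hence the maximum is attained.

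*Lower bound.* Let $\omega$ be any modulus, and fix $K$. Let $\tilde\omega$ vanish at $0$, equal $\omega$ at $r_K,\dots,r_0$, be linear between these points, and be constant on $[1,\infty)$. Then $\tilde\omega$ is concave and $\tilde\omega\le\omega$. It can be written

$$\tilde\omega(r)=\sum_{k=0}^Ka_k\min(1,r/r_k),\qquad a_k\ge0,\qquad\sum a_k=\omega_0\le2.$$

Evaluating at the points $r_j$,

$$\sum_{j=1}^K\frac{\omega_j}{\lambda_j}=\sum_ka_k\sum_{j=1}^K\frac{\min(1,2^{k-j})}{\lambda_j}\le\sum_ka_k(H_k+1). \tag{3.5}$$

Choose $u_k$ with $\operatorname{Lip}u_k\le1$, $u_k(0)=0$ and $\Phi(\rho_k*u_k)\ge N_k-1$. The gradient of $\rho_k*u_k$ has modulus at most $C_0\min(1,r/r_k)$, where $C_0\ge2$ depends only on $d$. Therefore

$$\alpha=\frac L{C_0}\Big(\sum_ka_k\,\rho_k*u_k,\ 0,\dots,0\Big)$$

is a smooth member of $\mathcal A_\omega$, and $|\alpha(0)|\le2L$. Its quadratic term in (1.2) is bounded by $R$. By Lemma 1 and (3.5),

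$$\Lambda_t(\alpha)\ge cLt\sum_{j=1}^K\omega_j/\lambda_j-R.$$

Now let $K\to\infty$. ∎

**Proof of the Corollary.** Put $\Phi_n(f)=\sum_if(B_{t_i})(B^1_{t_{i+1}}-B^1_{t_i})$ and $K=\lceil\frac12\log_2n\rceil$. Then $H_K$ is comparable to $h(n)$. The constant part of $\alpha$ and the quadratic term are handled as above. By Lemma 1, it remains to show that

$$\sup\{|\Phi_n(f)-\Phi(\rho_K*f)|:\ \operatorname{Lip}f\le1,\ f(0)=0\}$$

is bounded in probability.

First, $|\Phi_n(f-\rho_K*f)|\le2r_K\sum_i|B^1_{t_{i+1}}-B^1_{t_i}|$, and the right side has mean at most $2\sqrt t$.

Next, let $F$ be smooth and supported in $|y|\le r$. The function $x\mapsto(\Phi_n-\Phi)(F(\cdot-x))$ vanishes outside $W(r,t)$. By the Itô isometry, its squared $L^2(dx)$ norm has mean at most $Ct^2n^{-1}\|\nabla F\|_2^2$.

Take $F=\gamma_k$, for which $\|\nabla F\|_2^2=Cr_k^{-d}$. By the Cauchy–Schwarz inequality and (3.2), the $L^1(dx)$ norm has mean at most $C_t\,n^{-1/2}/r_k$, with $C_t$ depending on $t$ and $d$. The sum of these bounds over $k<K$ is bounded in $n$. The same calculation applies to $F=\rho_0$. Finally, use (3.1) with $\Phi_n-\Phi$ in place of $\Phi$. ∎

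**Proof of Theorem 2.** Return to the process (1.1); constants may now depend on $g,\sigma,L,\omega$ and $\zeta$. Under A1 and A2 there is an invariant measure $\pi$, finite on compact sets and positive on open sets. For bounded measurable $F,G$ of compact support, with $G\ge0$ and $\pi(G)>0$, the ratio ergodic theorem [12], [15] states that

$$\int_0^tF(x_s)\,ds\Big/\int_0^tG(x_s)\,ds\to\pi(F)/\pi(G)\quad\text{almost surely}.$$

Write $\mathcal J(t)=\int_0^t\zeta(x_s)\,ds$, $\|\beta\|_\zeta=\max_{\operatorname{supp}\zeta}|\beta|$, and $Z_t(F)=\int_0^tF(x_s)\cdot dw_s$. Let

$$\mathcal B=\{\alpha-g:\ \alpha\in\mathcal A_\omega,\ \|\alpha-g\|_\zeta\le1\}.$$

This set is compact for $\|\cdot\|_\zeta$. The functions $F=\zeta\beta$, $\beta\in\mathcal B$, have uniformly bounded gradients with modulus at most $C\omega$. Thus (3.4), (3.1) and Lemma 2 provide a version of $Z_t(\zeta\beta)$ that is jointly continuous in $t$ and $\beta$. I claim that

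$$\sup_{\beta\in\mathcal B}|Z_t(\zeta\beta)|=o(\mathcal J(t))\quad\text{almost surely}. \tag{3.6}$$

Granting this, the ratio theorem and compactness give, uniformly on $\mathcal B$,

$$\frac{\Lambda_t^\zeta(g+\beta)-\Lambda_t^\zeta(g)}{\mathcal J(t)}\to-\frac{\pi(\zeta|\beta|^2)}{2\pi(\zeta)}.$$

For $0<\epsilon\le1$, the limit is negative and bounded away from zero on $\{\|\beta\|_\zeta=\epsilon\}$. The class $\mathcal A_\omega$ is convex and $\Lambda_t^\zeta$ is concave. Hence, for large $t$, every $\alpha$ with $\|\alpha-g\|_\zeta\ge\epsilon$ has smaller likelihood than $g$. The maximum is attained on the remaining set by compactness, and the theorem follows.

For (3.6), I adapt the stopping times of [7]. Let $D$ be a closed ball containing the 2-neighborhood of $\operatorname{supp}\zeta$, and let $D'$ be the concentric ball of twice the radius. Let $e_1$ be the first time in $D$. Given $e_n$, let $l_n$ be the smaller of $e_n+1$ and the next exit time from $D'$. Let $e_{n+1}$ be the first time in $D$ at or after $l_n$. Put $n_t=\#\{n:e_n\le t\}$.

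The drift is bounded on $D'$, so the conditional means of the lengths $l_n-e_n\le1$ are bounded below. By the martingale strong law, the time spent in $D'$ before $t$ is eventually at least $cn_t$. The ratio theorem then gives $n_t=O(\mathcal J(t))$.

Fix $j$, and split $F=\zeta\beta$ into $\rho_{k_j}*F$ and $F-\rho_{k_j}*F$. Both parts are supported in $D$, so only the intervals $[e_n,l_n]$ contribute to their integrals. Define

$$\Theta_n=\sup_{\beta\in\mathcal B}\ \sup_{e_n\le s\le l_n}\Big|\int_{e_n}^s(F-\rho_{k_j}*F)(x_u)\cdot dw_u\Big|.$$

For a process without drift, (3.4), (3.1) and Lemma 2 bound the conditional $L^2$ norm of $\Theta_n$ by

$$C\sum_{i\ge j}b_i(H_{k_{i+1}}+1).$$

This tends to zero as $j\to\infty$, by (3.3). With the drift present, the Girsanov density for $[e_n,l_n]$ has uniformly bounded conditional moments of every order. Replacing $dx$ by $\sigma\,dw$ changes the integral by at most $C\sup|F-\rho_{k_j}*F|$, which also tends to zero uniformly.

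Hölder's inequality now gives $\mathsf E[\Theta_n^{3/2}\mid\mathcal F_{e_n}]\le\epsilon_j^{3/2}$ for all $n$, with deterministic $\epsilon_j\to0$. By Chow's strong law ([9], Theorem 2.18),

$$\limsup_n\frac1n\sum_{i\le n}\Theta_i\le\epsilon_j\quad\text{almost surely}.$$

For the smooth part, $|Z_t(\rho_{k_j}*F)|\le C\|Y_t\|$, where $Y_t(y)=\int_0^t\rho_{k_j}(x_s-y)\,dw_s$ is a martingale with values in $L^2(\operatorname{supp}\zeta)$. Doob's inequality gives $\mathsf E\sup_{t\le l_n}\|Y_t\|^2\le C_jn$. The Borel–Cantelli lemma along powers of two then gives $\|Y_t\|=o(n_t)$. Letting $j\to\infty$ proves (3.6). ∎

We turn to the lemmas.

**Proof of Lemma 2.** If $F$ is supported in $|y|\le r$, its stochastic integral below vanishes for $x\notin W(r,s)$. The Cauchy–Schwarz and Doob inequalities give

$$\mathsf E\int\sup_{u\le s}\Big|\int_0^uF(B_v-x)\,dB^1_v\Big|\,dx\le2\big(s\,\mathsf E|W(r,s)|\big)^{1/2}\|F\|_2. \tag{3.7}$$

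For $F=\rho_0$, this is at most $C\sqrt s$.

Let $k_*$ be the first $k\ge0$ with $r_k\le\sqrt s$, and note that $\|\gamma_k\|_2^2=Cr_k^{2-d}$. By (3.2), a term $\gamma_k$ with $k<k_*$ contributes at most $C\sqrt s\,r_k$. These terms together contribute at most $C\sqrt s$. When $d\ge3$, each remaining term contributes at most $Cs$, for a total of at most $CsH_K$.

When $d=2$, group the remaining terms into blocks $a\le k<b$, where $a=k_*+2^j-1$ and $b=\min(K,a+2^j)$. The sum over a block is supported in $|y|\le2r_a$ and is bounded by $C(|y|+r_b)^{-1}$. Its squared $L^2$ norm is therefore at most $C2^j$. On the other hand, $\mathsf E|W(2r_a,s)|\le Cs2^{-j}$. By (3.7), each block contributes at most $Cs$, and there are at most $CH_K$ blocks.

This proves the stated bounds in $L^1$. To pass to $L^2$, let $U^*$ be either of the two suprema. Stop the corresponding continuous process when it first reaches the level $y$. The triangle inequality, the strong Markov property and translation invariance give

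$$\mathsf E(U^*-y)_+\le\mathsf EU^*\cdot\mathsf P(U^*\ge y).$$

Integrating over $y>0$ gives $\mathsf E(U^*)^2\le2(\mathsf EU^*)^2$. ∎

**Proof of Lemma 1.** *Upper bound.* By (3.1), $N_K\le U_K(t)+R$. Also

$$N_k\le N_K+2|B_t|\qquad(k\le K),$$

because $\rho_k*f=\rho_K*(\eta_{k,K}*f)$ and $|\eta_{k,K}*f(0)|\le2$ for every $f$ in the definition of $N_k$.

Let $K_j$ be the first $K$ with $H_K\ge2^j$, and cut $[0,t]$ into $2^j$ equal intervals. Then $U_{K_j}(t)$ is at most a sum of $2^j$ independent, identically distributed variables. By Lemma 2, each has $L^2$ norm at most $Ct$ when $j$ is large. Chebyshev's inequality gives

$$\mathsf P\big(U_{K_j}(t)>2Ct\,2^j\big)\le2^{-j}.$$

The Borel–Cantelli lemma and the comparison of $N_k$ with $N_K$ finish the upper bound.

*Lower bound.* Put $q=d+3$. Fix nonzero $C^\infty$ functions $h_1,\dots,h_q$ with disjoint compact supports in the open unit ball and with $|\nabla\Delta h_i|\le1$. Set

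$$\theta_i=\Delta h_i,\qquad p_i=\rho_1*h_i,\qquad\chi_i=\rho_1*\theta_i=\Delta p_i.$$

The last two have compact support in $|y|<2$. Convolution with $\rho_1$ is injective on $C_c^\infty$, as is every nonzero differential operator with constant coefficients. Since the supports of the $h_i$ are disjoint, it follows that for polynomials $P_i$,

$$\sum_iP_i(\partial)\,p_i=0\quad\Longrightarrow\quad P_1=\dots=P_q=0. \tag{3.8}$$

Let $M(x,r)$ be the $q\times(d+1)$ matrix whose $i$th row is

$$\Big(\frac1r\int_0^t\chi_i\Big(\frac{B_s-x}r\Big)\,dB^1_s,\ \ \frac1{r^2}\int_0^t(\nabla\chi_i)\Big(\frac{B_s-x}r\Big)\,ds\Big).$$

Let $A(x,r)$ be $r^{-2}$ times the time spent in the ball $|y-x|<2r$ up to time $t$. Write $\operatorname{sv}(M)=\min_{|z|=1}|Mz|$. For $\delta>0$, define

$$G_k=\big\{x:\ \operatorname{sv}(M(x,r_k))\ge\delta\sqrt{\lambda_k},\ \ A(x,r_k)\le\lambda_k/\delta\big\}.$$

Since $H_{K-2}/H_K\to1$, the lower bound follows from the next two lemmas.

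**Lemma 3.** *For each $\delta>0$ there are constants $c_\delta,C_\delta>0$, depending only on $d$ and $\delta$, such that for all $K\ge3$*

$$N_K\ge c_\delta\sum_{k=1}^{K-2}r_k^{2-d}|G_k|-C_\delta.$$

**Lemma 4.** *For some $\delta>0$ depending only on $d$, almost surely,*

$$\liminf_{K\to\infty}\frac1{H_K}\sum_{k=1}^Kr_k^{2-d}|G_k|\ge ct.$$

**Proof of Lemma 3.** Fix the path. By the Hahn–Banach and Riesz theorems, there is an $\mathbb R^d$-valued measure $\nu$, of total variation at most $N_K$, such that

$$\Phi(\rho_K*f)=\int\nabla f\cdot d\nu\qquad\text{for all }f\in C_c^\infty(\mathbb R^d\setminus\{0\}). \tag{3.9}$$

Let $\mu$ be the occupation measure of $B$ up to time $t$. For $k\le K-1$, put

$$S_k=\eta_{k,K}*\nu,\qquad m_k=1+\rho_k*\mu,\qquad z_k=S_k/m_k.$$

For $k\le K-2$ we have $S_k=\eta_k*S_{k+1}$ and $m_k=\eta_k*m_{k+1}$.

Let $\psi(u)=u-\log(1+u)$ and $\Psi(z)=\psi(|z|)$. The Hessian of $\Psi$ has eigenvalues $(1+|z|)^{-2}$ and $(1+|z|)^{-1}$. Taylor's formula therefore gives

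$$\Psi(z')-\Psi(z)-\nabla\Psi(z)\cdot(z'-z)\ \ge\ \int_0^1\frac{(1-u)\,|z'-z|^2\,du}{(1+|z|+u|z'-z|)^2}\ =\ \psi\Big(\frac{|z'-z|}{1+|z|}\Big). \tag{3.10}$$

Define $E_k=\int m_k\Psi(z_k)\,dx$. Since $0\le\Psi(z)\le|z|$, we have $0\le E_k\le N_K$.

For fixed $x$, the function $y\mapsto\eta_k(x-y)m_{k+1}(y)/m_k(x)$ is a probability density, under which $z_{k+1}(y)$ has mean $z_k(x)$. Average (3.10) against this density, and apply Jensen's inequality to $\psi$. Multiplying by $m_k(x)$ and integrating over $x$ gives

$$E_{k+1}-E_k\ge\int m_k(x)\,\psi\Big(\frac{D_k(x)}{m_k(x)}\Big)\,dx, \tag{3.11}$$

where

$$D_k(x)=\frac1{1+|z_k(x)|}\int\eta_k(x-y)\,\big|S_{k+1}(y)-z_k(x)\,m_{k+1}(y)\big|\,dy.$$

Write $r=r_k$, and suppose that $|x|>2r$. We may then use $f=\eta_{k+1,K}*\theta_i((\cdot-x)/r)$ in (3.9), and $\rho_K*f=\chi_i((\cdot-x)/r)$. Together with the definition of $m_{k+1}$, this gives, for every $z\in\mathbb R^d$,

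$$\int(\nabla\theta_i)\Big(\frac{y-x}r\Big)\cdot\big(S_{k+1}(y)-z\,m_{k+1}(y)\big)\,dy=r^2\Big[M(x,r)\binom1{-z}\Big]_i.$$

Take $z=z_k(x)$. The function $\nabla\theta_i$ is bounded by one and supported in the unit ball, and $|(1,-z)|\ge(1+|z|)/\sqrt2$. Hence

$$D_k(x)\ge c\,r^{2-d}\operatorname{sv}(M(x,r)). \tag{3.12}$$

The unknown vector $z_k(x)$, however large, has dropped out of this bound. This is the reason for the choice of $\Psi$.

If also $x\in G_k$, then

$$D_k(x)\ge c_\delta\, r^{2-d}\sqrt{\lambda_k},\qquad m_k(x)\le1+Cr^{2-d}A(x,r)\le C_\delta\, r^{2-d}\lambda_k.$$

The expression $m\psi(D/m)$ increases in $D$ and decreases in $m$. On bounded sets, $\psi(u)$ is at least a constant times $u^2$. So the integrand in (3.11) is at least $c_\delta r^{2-d}$ at such a point. It is nonnegative everywhere. Allowing for the excluded ball $|x|\le2r_k$,

$$E_{k+1}-E_k\ge c_\delta r_k^{2-d}|G_k|-C_\delta r_k^2.$$

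Sum over $1\le k\le K-2$. ∎

**Proof of Lemma 4.** Begin with a single ball. Start the Brownian motion uniformly on the sphere $|y|=2$, and let $M_\tau$ and $A_\tau$ denote $M(0,1)$ and $A(0,1)$ computed up to time $\tau$. Put $\lambda=\log\tau$ if $d=2$, and $\lambda=1$ if $d\ge3$. I first show that, for some $\delta_0>0$ and all large $\tau$,

$$\mathsf P\big(\operatorname{sv}(M_\tau)\ge\delta_0\sqrt\lambda,\ \ A_\tau\le\lambda/\delta_0\big)\ge\delta_0. \tag{3.13}$$

*The case $d=2$.* The argument is a form of the limit theorem for planar additive functionals of Kasahara and Kotani [11]. Itô's formula for $\partial_jp_i$ shows that

$$\int_0^\tau\partial_j\chi_i(B_s)\,ds=-2\int_0^\tau\nabla\partial_jp_i(B_s)\cdot dB_s+O(1).$$

Thus $M_\tau$ differs by a bounded matrix from a martingale whose fifteen entries are $\int_0^\tau F(B_s)\cdot dB_s$. Here $F$ runs through the fields $(\chi_i,0)$ and $-2\nabla\partial_jp_i$. These fields are linearly independent: apply (3.8) to the second coordinate of a vanishing combination, and then to the first.

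The martingale is constant whenever $A$ is constant. It can therefore be written as $\tilde M_{A_\tau}$, where $\tilde M$ is a continuous martingale in the time-changed filtration. By the ratio ergodic theorem, the bracket of $\tilde M_u$, divided by $u$, converges almost surely to the matrix $(4\pi)^{-1}\int F\cdot F'\,dy$. This matrix is nonsingular. The martingale central limit theorem shows that $u\mapsto\tilde M_{\lambda u}/\sqrt\lambda$ converges in law to a nondegenerate Brownian motion in the space of $5\times3$ matrices.

A matrix of rank less than three has one column that is a combination of the other two. Such matrices are covered by three smooth images of $\mathbb R^{12}$. They form a set of Hausdorff dimension at most $12<15-2$, which is polar. Thus the minimum of $\operatorname{sv}$ along the limiting motion, over any interval $[1/a,a]$, is almost surely positive.

By Kallianpur and Robbins [10], $A_\tau/\log\tau$ converges in law to an exponential variable. Choose $a$ so that $1/a\le A_\tau/\lambda\le a$ with probability at least $3/4$ for large $\tau$. Then choose $\epsilon>0$ so that the minimum just described exceeds $\epsilon$ with probability greater than $3/4$. For large $\tau$, the two corresponding events for $A$ and $\tilde M$ hold together with probability at least $1/2$. This proves (3.13).

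*The case $d\ge3$.* By transience, $M_\tau$ and $A_\tau$ are eventually constant. It is enough to show, for each starting point, that $M_\infty$ has full rank with positive probability.

The pair $(B,M)$ is a diffusion with smooth bounded coefficients. By the support theorem [17], its law at a fixed time charges every neighborhood of the endpoint obtained by replacing $B$ by a piecewise smooth path $\xi$. The $i$th row of that endpoint is

$$\Big(\int\chi_i(\xi)\,d\xi^1-\frac12\int\partial_1\chi_i(\xi)\,ds,\ \ \int\nabla\chi_i(\xi)\,ds\Big).$$

By (3.8), the functions $\partial_j\chi_i$ are linearly independent. Choose finitely many points $y_a$ such that the vectors $(\nabla\chi_i(y_a))_{i\le q}$ span $\mathbb R^{qd}$. Fix a path that visits these points and ends outside the ball $|y|\le2$. We modify it in two ways.

- Pausing at $y_a$ adds a positive multiple of $(\nabla\chi_i(y_a))_i$ to the last $d$ columns. By varying the pauses, we move these columns over an open set.
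- Running rapidly and repeatedly around a small loop at $y_a$, parallel to the first two axes, adds in the limit any chosen real multiple of $(\partial_2\chi_i(y_a))_i$ to the first column, by Green's formula. In the limit it leaves the other columns unchanged. These vectors span $\mathbb R^q$.

The closure of the set of attainable matrices therefore has an interior point. Since the matrices of full rank form a dense open set, one of them is attainable. Hence, at some fixed time, there is positive probability that $M$ has full rank and $|B|>2$. From there the motion has positive probability of never returning to the ball. This proves (3.13).

*From one ball to the whole path.* Return to $B_0=0$, take $\delta=\delta_0/2$, and put $v_k=r_k^{d-2}/\lambda_k$. Cut $[0,t]$ into $k$ equal intervals. Let $G_k^i$ be the set $G_k$ computed from the $i$th piece of the path alone. Let $W_k^i$ be the sausage of radius $2r_k$ around that piece. Then $G_k^i\subset W_k^i$, and the pairs $(|G_k^i|,|W_k^i|)$, $1\le i\le k$, are independent and identically distributed.

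The sausage theorem and scaling give a constant $\kappa>0$, depending only on $d$, such that

$$\frac{|W(2r_k,t)|}{v_k}\to\kappa t\ \text{ almost surely},\qquad\frac{k\,|W(2r_k,s/k)|}{v_k}\to\kappa s\ \text{ in }L^2\text{ for each }s>0. \tag{3.14}$$

Let $T_x$ be the time at which $B$ first comes within $2r_k$ of $x$. Restrict the measure $dx\otimes\mathsf P$ to $\{|x|>2r_k,\ T_x\le t/(2k)\}$. Rotating $x$ and the path together preserves both this measure and $T_x$. Under this measure, therefore, $(B_{T_x}-x)/r_k$ is uniform on the sphere of radius two and independent of $T_x$.

By the strong Markov property and scaling, (3.13) applies with $\tau=4^k(t/k-T_x)$. For large $k$, we have $k\le\log\tau\le2k$. Consequently, for large $k$,

$$\mathsf E|G_k^1|\ge\delta_0\big(\mathsf E|W(2r_k,t/(2k))|-Cr_k^d\big)\ge\frac{ct\,v_k}k.$$

Define

$$X_k=\frac1{v_k}\sum_i|G_k^i|,\qquad X_k'=\frac1{v_k}\sum_i|W_k^i|.$$

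Then $\mathsf EX_k\ge ct$ for large $k$. By (3.14), $\mathsf EX_k'\to\kappa t$, and both variances are $O(1/k)$.

A point of $G_k^i$ that lies in no other sausage $W_k^j$ belongs to $G_k$, since the other pieces contribute nothing to $M$ or $A$ at that point. A point lying in $n\ge2$ of the sausages is counted at most $n\le2(n-1)$ times in $\sum_i|G_k^i|$. It follows that, almost surely,

$$\frac{|G_k|}{v_k}\ \ge\ X_k-2\Big(X_k'-\frac{|W(2r_k,t)|}{v_k}\Big)\ \ge\ ct-o(1)-\varepsilon_k,$$

where $\varepsilon_k=|X_k-\mathsf EX_k|+2|X_k'-\mathsf EX_k'|$.

Since $\mathsf E\varepsilon_k=O(k^{-1/2})$, the series $\sum\varepsilon_k/k$ converges almost surely. Hence $\sum_{k\le K}\varepsilon_k/\lambda_k=o(H_K)$. This is immediate for $d=2$, and follows from Kronecker's lemma for $d\ge3$. Finally,

$$r_k^{2-d}|G_k|=\frac1{\lambda_k}\cdot\frac{|G_k|}{v_k},$$

and summing over $k\le K$ proves Lemma 4. With it, the proof of Lemma 1 is complete. ∎
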